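# Scaling limits of matrix product distributions with entries of arbitrary sign: Shocks and polynomially weighted Brownian motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint distribution of a random vector can be prescribed as a product of matrices of measures. With nonnegative entries, such a product is a hidden Markov model, and its central limit laws are known to be Gaussian mixtures. Here the entries are arbitrary, and only the product is required to be nonnegative. For fixed $d\times d$ matrices with an exponential moment, the scaling limits of the partial sums are classified, in the sense of finite-dimensional distributions. The size $N$ grows along any sequence on which the normalization has its maximal order and the oscillating factors converge; without oscillating eigenvalues, this is no restriction. Only the scales $N$, $\sqrt N$ and $1$ occur. At scale $N$, the limit is piecewise linear, with at most $d-1$ shocks whose positions have a polynomial density. When this limit is deterministic, the limit at scale $\sqrt N$ is a Brownian motion with piecewise constant variance rate, weighted by a nonnegative even polynomial in its iterated integrals. Every law of either kind is attained. The limits at scale $\sqrt N$ are thus always symmetric, need not be Gaussian mixtures, and are weakly dense among the symmetric laws of continuous paths starting at zero.

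## I. Introduction

Products of matrices give the exact stationary states of several models of nonequilibrium statistical physics, starting with the asymmetric exclusion process [1]. Angeletti, Bertin and Abry [2] turned this form into a general method for defining and synthesizing random vectors. They observed that a non-diagonalizable structure matrix creates correlations extending over the whole vector. They also asked for the distribution of the sum of the components, which controls time averages in signal processing and macroscopic observables in physics.

For matrices with nonnegative entries, they answered this question in [3], [4]. The hidden Markov chain passes through a few irreducible classes and spends a random fraction of its time in each. The law of large numbers can then have a piecewise polynomial limit density, and the central limit laws are mixtures of centered Gaussians. Related results for weighted automata with nonnegative weights appear in [5]. Finite Gaussian mixtures also arise for reducible open quantum walks [6], whose transfer operators are power bounded. In particular lattice gases, finite matrices [7] have been interpreted as superpositions of shock measures [8].

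Nonnegativity of the entries is a real restriction. The matrix ansatz does not require it, and measurements on quantum matrix product states naturally give complex entries. It cannot always be restored by enlarging the matrices [9], [10]. It also changes the limit laws. On $\{-1,1\}^N$, the weight $(x_1+\dots+x_N)^2$ is a product of $3\times3$ matrices, and the normalized sum has limit density $x^2e^{-x^2/2}/\sqrt{2\pi}$. This weight is a classical example in the theory of rational series [11], and such limits are known for particular quantum states [12]. The question is what else can occur.

The present contribution gives the full list, for fixed finite matrices with an exponential moment and along the *regular* sequences of sizes defined below. The partial sums converge, in finite-dimensional distributions, to one of two explicit families of processes. No exponent other than $1$ and $1/2$ occurs, and every member of the two families is attained.

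Since no hidden Markov chain is available, the proof works directly with the limit. It uses analytic perturbation theory [13], minimal linear representations [11], and Pawula's moment argument [14]. The intermediate objects have the form of continuous matrix product states [15].

The setting and the results are stated in Section II. Section III proves the classification. Section IV designs matrices with a prescribed limit. Section V gives consequences and examples, including one showing that the restriction on the sizes cannot be dropped.

## II. Joint distributions and their limit laws

### A. Definitions and general setting

Let $R(dx)$ be a $d\times d$ matrix of complex measures on $\mathbb R$, and let $\mathcal L(M)=\operatorname{tr}(\mathcal A^TM)$ for a complex matrix $\mathcal A$. Neither depends on $N$. The *structure matrix* is $\mathcal E=R(\mathbb R)$. Put

$$F_N(dx_1,\dots,dx_N)=\mathcal L\big(R(dx_1)\cdots R(dx_N)\big),\qquad Z_N=\mathcal L(\mathcal E^N).\tag{1}$$

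Two assumptions are made throughout.

- **(H1)** Every $F_N$ is a nonnegative measure, and infinitely many are nonzero.
- **(H2)** For some $c>0$, $\int e^{c|x|}\,|R_{ij}|(dx)<\infty$ for all $i,j$.

Assumption (H2) holds for every finite alphabet. When $Z_N>0$, let $(X_1,\dots,X_N)$ have law $F_N/Z_N$, and put $S_k=X_1+\dots+X_k$.

For large $N$, $Z_N$ is a linear combination of terms $N^k\lambda^N$, where $k<d$ and $\lambda$ is an eigenvalue of $\mathcal E$. Multiplying $R$ by a positive constant does not change the law of the vector. It may therefore be assumed that

$$Z_N=N^m\Big(\sum_{|\lambda|=1}z_\lambda\lambda^N+o(1)\Big),\qquad m\in\{0,\dots,d-1\},\tag{2}$$

with the $z_\lambda$ not all zero.

A sequence of sizes $N\to\infty$ is called **regular** if:

1. $\lambda^N$ has a limit $\chi(\lambda)$ for every eigenvalue $\lambda$ of $\mathcal E$ of modulus one;
2. $z=\lim Z_N/N^m$ is positive.

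Every sequence on which $Z_N/N^m$ stays away from zero has a regular subsequence. If $1$ is the only eigenvalue of modulus one, the sequence of all integers is regular, whatever the Jordan blocks.

### B. Ballistic and diffusive laws

A *pattern* is a sequence $\mathbf a=(a_0,\dots,a_k)$ of real numbers, with $k\ge0$ and $a_{j-1}\ne a_j$. Its *shocks* are placed at positions $\mathbf u=(u_1,\dots,u_k)$, where

$$0=u_0<u_1<\dots<u_k<u_{k+1}=1.$$

Two kinds of reference law $\mathsf W_{\mathbf a,\mathbf u}$ are used, both on continuous paths $\omega:[0,1]\to\mathbb R$ with $\omega(0)=0$.

- **Ballistic case.** The path is deterministic, with slope $a_j$ on $(u_j,u_{j+1})$.
- **Diffusive case.** All $a_j$ are nonnegative, and the path is a centered Brownian motion with variance rate $a_j$ on $(u_j,u_{j+1})$.

A *monomial* is a product, over the segments $j=0,\dots,k$, of one iterated integral per segment,

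$$\int_{u_j<s_1<\dots<s_n<u_{j+1}}dy_1(s_1)\cdots dy_n(s_n).$$

Here $n\geq0$ may depend on $j$, and the empty integral is $1$. Each $dy_i$ is either $ds$ or, in the diffusive case only, the Itô differential $d\omega$. The *degree* of the monomial is

$$k+\#\{ds\}+\tfrac12\#\{d\omega\}.$$

For an integer $m\geq0$, a **ballistic** or **diffusive law of degree $m$** is a probability measure of the form

$$\mathbb Q(d\omega)=\sum_{\mathbf a}\int d\mathbf u\;\rho_{\mathbf a}(\mathbf u,\omega)\,\mathsf W_{\mathbf a,\mathbf u}(d\omega).\tag{3}$$

The sum runs over finitely many patterns. Each weight $\rho_{\mathbf a}$ is a linear combination of monomials of degree $m$ and is nonnegative almost everywhere.

Such a law has at most $m$ shocks. In the ballistic case, the weights are simply the polynomials in $\mathbf u$ of degree at most $m-k$ that are nonnegative on the simplex. In the diffusive case, each monomial contains an even number of factors $d\omega$, so $\mathbb Q$ is invariant under $\omega\mapsto-\omega$.

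Multiplying a monomial by $\sum_j(u_{j+1}-u_j)=1$ gives a sum of monomials of degree one higher. Hence any nonnegative combination of monomials of integer degrees is an admissible weight when $m$ is large enough.

### C. Classification

Convergence of processes below means convergence of finite-dimensional distributions on $[0,1]$.

**Theorem 1.** *Assume (H1) and (H2), let $m\le d-1$ be given by (2), and let $N\to\infty$ along a regular sequence.*

1. *The process $S_{\lfloor Nu\rfloor}/N$ converges to a ballistic law of degree $m$.*
2. *If the limit of $S_N/N$ is a constant $\mu$, then $(S_{\lfloor Nu\rfloor}-\mu Nu)/\sqrt N$ converges to a diffusive law of degree $m$.*
3. *If the limit of $(S_N-\mu N)/\sqrt N$ is also constant, then $S_N-\mu N$ is tight.*

**Theorem 2.** *Every ballistic law of degree $m$ is the limit in Theorem 1(1) for some real matrix product satisfying (H1) and (H2). Every diffusive law of degree $m$ is likewise the limit in Theorem 1(2), with $\mu=0$. In both cases, the product can be chosen with $Z_N=N^m$ and with the sequence of all integers regular.*

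## III. Large-scale dependence structure

This section proves Theorem 1. A regular sequence, and hence $\chi$ and $z$, is fixed. The letter $K$ denotes constants that may change from line to line.

### A. Reduction to minimal matrices

There are a row vector $\ell$ and a column vector $v$ such that $\mathcal L(M)=\ell(M\otimes I)v$. Replace $R$ by $R\otimes I$, and write $R[f]=\int f\,dR$.

First, restrict to the span of the vectors $R[f_1]\cdots R[f_k]v$, with $k\ge0$ and bounded $f_i$. Second, take the quotient by the subspace annihilated by all the rows $\ell R[f_1]\cdots R[f_k]$. These operations preserve (1) and (H2) and create no new eigenvalue of $\mathcal E$. Let $D$ be the resulting dimension, and keep the same notation.

The representation is now *minimal*: finitely many of these rows span the dual space, and finitely many of these vectors span the space. Set

$$A(\theta)=\int e^{i\theta x}R(dx).$$

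For real $\theta$, placing $A(\theta)^n$ between one of the rows and one of the vectors gives the integral of a bounded function against some $F_{n+k}$, with $k$ bounded. By (H1) and (2),

$$\|A(\theta)^n\|\le Kn^m\qquad(\theta\in\mathbb R,\ n\geq1).\tag{4}$$

The matrices $R[f]$ with $f$ bounded form a finite-dimensional, hence closed, space. Thus $R[x^2]=R[g]$ for some bounded $g$, and

$$\mathbb E X_k^2=\mathbb E\,g(X_k)\le K\quad\text{uniformly in }k\text{ and }N.\tag{5}$$

### B. Limits scale by scale

For block lengths $\mathbf n=(n_1,\dots,n_r)$, put $|\mathbf n|=\sum n_i$ and

$$G(\mathbf n,\boldsymbol\theta)=\ell A(\theta_1)^{n_1}\cdots A(\theta_r)^{n_r}v.$$

This is the Fourier transform of the image of $F_{|\mathbf n|}$ under the $r$ consecutive block sums. In particular, $|G|\le Z_{|\mathbf n|}$.

By (H2), $A$ is holomorphic near $0$. On a small punctured disc, its distinct eigenvalues, eigenprojections and eigennilpotents are convergent series in a fractional power of $\theta$. These series have finitely many negative powers, and none in the case of the eigenvalues [13, Ch. II, §1]. Up to a remainder exponentially small in $n$, $A(\theta)^n$ is therefore a finite sum of terms

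$$\lambda^ne^{n\psi(\theta)}\,n^k\,U(\theta).\tag{6}$$

Here $|\lambda|=1$, $\psi(0)=0$, $\lambda e^{\psi(\theta)}$ is an eigenvalue, and $U$ is such a series. By (4), $\operatorname{Re}\psi\le0$ for real $\theta$.

The *order* of the term is the rational number $q>0$ for which $\psi(\theta)\sim c\theta^q$ with $c\ne0$. It is $\infty$ if $\psi\equiv0$. Continuation around the origin permutes terms having the same $\lambda$ and the same order.

**Lemma 1.** *Let $p\ge1$ be rational and $\gamma=1/p$. For each $r$, there is an entire function $\Phi_p(\mathbf t,\boldsymbol\theta)$ on $\mathbb C^r\times\mathbb C^r$ with the following property. Suppose that the real parameter $N$ tends to infinity, that $\mathbf n/N\to\mathbf t\in(0,\infty)^r$, and that $\lambda^{|\mathbf n|}\to\chi(\lambda)$ for all eigenvalues of modulus one. Then*

$$N^{-m}G(\mathbf n,N^{-\gamma}\,\cdot\,)\longrightarrow\Phi_p(\mathbf t,\cdot)\quad\text{weak-* in }L^\infty(\mathbb R^r).\tag{7}$$

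*For positive $\boldsymbol\theta$, $\Phi_p$ is a finite linear combination of functions*

$$\mathbf t^{\mathbf k}\boldsymbol\theta^{\mathbf b}\exp\Big(\sum_i c_it_i\theta_i^p\Big),\qquad\mathbf k\in\mathbb N^r,\quad\mathbf b\in\mathbb Q^r,\quad\mathbf c\in\mathbb C^r.\tag{8}$$

*Proof.* Call a term (6) *slow* if its order is at least $p$, and *fast* otherwise. Let $G_p$ be obtained from $G$ by keeping only slow terms in every block. Test functions will be products $g(\boldsymbol\theta)=\prod g_i(\theta_i)$, with each $g_i$ smooth and compactly supported away from $0$. Their span is dense in $L^1$.

*Step 1: fast terms disappear.* Consider a term of order $q<p$ in block $i$. Its exponent can be written

$$n_i\psi(N^{-\gamma}\theta)=N^{1-\gamma q}\phi_N(\theta).$$

On the support of $g_i$, all derivatives of $\phi_N$ are bounded, $|\phi_N'|$ is bounded below, and $\operatorname{Re}\phi_N\le0$. The amplitude $n_i^kU(N^{-\gamma}\theta)$ and each of its derivatives are $O(N^{K})$, with one exponent $K$ for all derivatives. Each integration by parts gains a factor $N^{-(1-\gamma q)}$.

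The integral of this term against $g_i$ thus decays faster than any power of $N$. The other blocks are polynomially bounded. Hence the integral of $(G-G_p)(\mathbf n,N^{-\gamma}\cdot)$ against $g$ also decays faster than any power.

*Step 2: slow terms have an expansion.* For a slow term, $Nt\,\psi(N^{-\gamma}\theta)$ equals $ct\theta^p$ plus a convergent series in negative powers of $N$. Here $c\neq0$ exactly when the order equals $p$. It follows that

$$N^{-m}G_p(\mathbf n,N^{-\gamma}\boldsymbol\theta)=\sum_{\boldsymbol\lambda}\boldsymbol\lambda^{\mathbf n}\sum_\kappa N^\kappa\,\Psi_{\boldsymbol\lambda,\kappa}(\mathbf n/N,\boldsymbol\theta),\tag{9}$$

where $\boldsymbol\lambda^{\mathbf n}=\prod\lambda_i^{n_i}$ and $\kappa$ runs through a decreasing arithmetic progression of rationals. For $(\mathbf t,\boldsymbol\theta)$ in a compact subset of $\mathbb C^r\times(\mathbb C\setminus\{0\})^r$, the inner series converges uniformly when $N$ is large.

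Each $\Psi_{\boldsymbol\lambda,\kappa}$ is a finite combination of functions (8). It is single valued, because continuation permutes the slow terms with a given $\lambda$. Its only possible singularities are poles along the hyperplanes $\theta_i=0$.

*Step 3: positive powers and poles vanish.* Distinct characters are linearly independent. There is therefore a fixed finite set of shifts $\mathbf h$ such that, for all numbers $x_{\boldsymbol\lambda}$ and all $\mathbf n$,

$$\max_{\boldsymbol\lambda}|x_{\boldsymbol\lambda}|\le K\max_{\mathbf h}\Big|\sum_{\boldsymbol\lambda}\boldsymbol\lambda^{\mathbf n+\mathbf h}x_{\boldsymbol\lambda}\Big|.\tag{10}$$

Suppose that the largest $\kappa$ with a nonzero coefficient in (9) is positive. Integrate against $g$, divide by $N^\kappa$, and use $|G|\le KN^m$ at each $\mathbf n+\mathbf h$. Step 1 and (10) give $\int\Psi_{\boldsymbol\lambda,\kappa}(\mathbf t,\cdot)\,g=0$ for all $\boldsymbol\lambda$, $\mathbf t$ and $g$. This is a contradiction.

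Write $\Psi^p_{\boldsymbol\lambda}=\Psi_{\boldsymbol\lambda,0}$. The same argument at $\kappa=0$ gives

$$\Big|\int\Psi^p_{\boldsymbol\lambda}(\mathbf t,\cdot)\,g\Big|\le K|\mathbf t|^m\|g\|_1.$$

So $\Psi^p_{\boldsymbol\lambda}(\mathbf t,\cdot)$ is bounded for real arguments. Its poles are therefore absent, and $\Psi^p_{\boldsymbol\lambda}$ is entire.

*Step 4: only equal eigenvalues contribute.* By (5), moving one site from block $i+1$ to block $i$ changes the left side of (7) by $O(N^{-\gamma})$, locally uniformly. Applying (10) to this difference gives $(\lambda_i/\lambda_{i+1}-1)\Psi^p_{\boldsymbol\lambda}=0$. Hence (7) holds with

$$\Phi_p=\sum_\lambda\chi(\lambda)\,\Psi^p_{(\lambda,\dots,\lambda)}.\qquad\square$$

Equation (7) says that the measures of the rescaled block sums converge vaguely to a nonnegative measure with Fourier transform $\Phi_p(\mathbf t,\cdot)$. Their masses tend to $z|\mathbf t|^m$.

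The level $p$ is called *complete* if $\Phi_p(\mathbf t,0)=z|\mathbf t|^m$ for all $r$ and $\mathbf t$. No mass then escapes, so the measures converge weakly and (7) holds pointwise. The level is called *trivial* if it is complete and $\Phi_p$ does not depend on $\boldsymbol\theta$.

By (5), the level $p=1$ is complete. The next lemma shows that no mass is hidden between two consecutive scales.

**Lemma 2.** *Suppose that $p$ is trivial. If $p'>p$ is rational and no order lies strictly between $p$ and $p'$, then $p'$ is complete. If no finite order exceeds $p$, then $S_N$ is tight along the regular sequence.*

*Proof.* Expand the exponentials in $G_{p'}$ to obtain

$$G_{p'}=\sum_{\boldsymbol\lambda}\boldsymbol\lambda^{\mathbf n}\sum_{\mathbf k,\mathbf b}g_{\boldsymbol\lambda,\mathbf k,\mathbf b}\,\mathbf n^{\mathbf k}\boldsymbol\theta^{\mathbf b},\qquad\text{and put}\quad\pi_{\boldsymbol\lambda}(\mathbf t)=\sum_{|\mathbf k|=m}g_{\boldsymbol\lambda,\mathbf k,0}\,\mathbf t^{\mathbf k}.$$

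Whatever $\gamma$ is, the monomials in $\pi_{\boldsymbol\lambda}$ are exactly those that are free of $\boldsymbol\theta$ and scale as $N^m$. Thus $\pi_{\boldsymbol\lambda}(\mathbf t)=\Psi^{p'}_{\boldsymbol\lambda}(\mathbf t,0)$.

Every product in $G_p-G_{p'}$ contains a term of order exactly $p$, which produces some $c_i\ne0$ in (8). Hence $\pi_{\boldsymbol\lambda}$ is also the part of $\Psi^p_{\boldsymbol\lambda}$ with $\mathbf b=\mathbf c=0$. The functions (8) are linearly independent, and $\Phi_p=z|\mathbf t|^m$. It follows that $\Phi_{p'}(\mathbf t,0)=z|\mathbf t|^m$.

For the second assertion, repeat Steps 1–3 with $r=1$, $\gamma=0$, and only the terms of order $\infty$ counted as slow. Take test functions in a small punctured interval on which no fast $\psi'$ vanishes. The expansion (9) is now finite.

On this interval, $N^{-m}G(N,\cdot)$ converges weak-* to a function holomorphic at $0$. The comparison just made shows that its value at $0$ is $z$. Therefore

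$$\lim_{\delta\to0}\lim_N\frac1{2\delta}\int_{-\delta}^{\delta}\mathbb E\,e^{i\theta S_N}\,d\theta=1,$$

which implies tightness. $\square$

### C. The limit is a continuous matrix product

Fix a complete level $p=1/\gamma$ and write $\Phi=\Phi_p$. Regard $\Phi$ as a function of *words*

$$w=(t_1,\theta_1)\cdots(t_r,\theta_r),\qquad t_i\ge0,\quad\theta_i\in\mathbb R,$$

of duration $|w|=\sum t_i$. Changing the parameter $N$ in (7) gives

$$\Phi(c\mathbf t,\boldsymbol\theta)=c^m\,\Phi(\mathbf t,c^\gamma\boldsymbol\theta),\qquad c>0.\tag{11}$$

**Lemma 3.** *There is a minimal representation, of dimension at most $D$, of the form*

$$\Phi(w)=\alpha\,T(w)\,\beta,\qquad T(w)=e^{t_1L(\theta_1)}\cdots e^{t_rL(\theta_r)},$$

*where $L(\theta)=\sum_k(i\theta)^kL_k/k!$ is a polynomial. Moreover,*

$$\alpha L_{k_1}\cdots L_{k_n}\beta=0\quad\text{unless}\quad\sum_j(1-\gamma k_j)=m.\tag{12}$$

*In particular, $L_k$ is nilpotent whenever $\gamma k\ne1$.*

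*Proof.* Adjacent letters with the same $\theta$ can be merged without changing $\Phi$, since this holds for $G$.

A letter with $t_i=0$ can be deleted. Indeed, by (8), $\Phi$ is then a finite combination of powers of $\theta_i>0$. It is bounded by $z|w|^m$, so it is independent of $\theta_i$. This extends to all $\boldsymbol\theta$ by analyticity, and the letter can be merged with a neighbor. The value $\Phi((0,0))$ serves as the value of the empty word.

Next, every finite matrix $\big(\Phi(w_iw_j')\big)_{i,j}$ has rank at most $D$. By continuity, it suffices to treat words with positive durations. The integers $n$ for which $(\lambda^n)_\lambda$ lies in a given neighborhood of $\chi$ have bounded gaps, being return times of a rotation of a compact group. The same holds with $1$ in place of $\chi$.

One can thus choose block lengths $Nt+o(N)$ so that the total length $n$ of each $w_i$ satisfies $\lambda^n\to\chi(\lambda)$, and that of each $w_j'$ satisfies $\lambda^n\to1$. By the pointwise form of (7), the matrix is a limit of matrices of rank at most $D$.

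The functions $w\mapsto\Phi(ww')$ therefore span a space of dimension at most $D$. On this space, define

$$(T(w')f)(w)=f(ww'),\qquad\beta=\Phi,\qquad\alpha f=f(\varnothing).$$

This representation is minimal. Consequently, the entries of any matrix $M$ are fixed linear combinations of the numbers

$$\alpha\,T(w)\,M\,T(w')\,\beta,\tag{13}$$

where $(w,w')$ runs through a fixed finite set.

The entries of $T(t,\theta)$ are thus entire. Merging and deletion make $t\mapsto T(t,\theta)$ a semigroup with $T(0,\theta)=I$. Hence $T(t,\theta)=e^{tL(\theta)}$ with $L$ entire.

Comparing the coefficients of $t_1\cdots t_n\,\theta_1^{k_1}\cdots\theta_n^{k_n}$ in (11) gives (12). By minimality, the matrices $T(w)$ and $T(w')$ in (13) may be replaced by finitely many products of the $L_k$. Taking $M=L_k$, (12) shows that $L_k=0$ for large $k$. Taking $M=L_k^n$ with $n$ large proves the last assertion. $\square$

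### D. Consequences of positivity

Write $H=L_0$, $B=L_1$ and $C=L_2$.

**Lemma 4.** *One has*

$$L(\theta)=H+i\theta B-\tfrac12\theta^2C.\tag{14}$$

*The matrix $C$ is diagonalizable with nonnegative eigenvalues, and $BC=CB$. The restriction of $B$ to $\ker C$ is diagonalizable with real eigenvalues.*

*Proof.* For fixed durations, $\Phi$ is the Fourier transform of a nonnegative measure. All its moments are finite, since $\Phi$ is entire. By (13), $T(h,\cdot)$ is the Fourier transform of a matrix of measures $\mathsf T_h$. Given durations $h_1,\dots,h_n$, write

$$\mathsf T[f]=\int f(x_1,\dots,x_n)\,\mathsf T_{h_1}(dx_1)\cdots\mathsf T_{h_n}(dx_n).$$

Bounding the exponentials carried by $w$ and $w'$ by $1$ gives

$$\big|\alpha\,T(w)\,\mathsf T[f]\,T(w')\,\beta\big|\le\alpha\,e^{|w|H}\,\mathsf T[|f|]\,e^{|w'|H}\beta.\tag{15}$$

The right side is the integral of $|f|$ against a nonnegative measure of mass $z(|w|+|w'|+\sum h_i)^m$. In particular,

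$$\|\mathsf T[f]\|\le K\|f\|_\infty\quad\text{whenever }\textstyle\sum h_i\le1,\tag{16}$$

with $K$ independent of $n$.

*Step 1: $L$ is quadratic.* Take $n=1$, and let $\nu_h$ be the sum of the measures on the right of (15) over the finite set in (13). Then $\|\mathsf T_h[f]\|\le K\int|f|\,d\nu_h$.

For $k\ge1$, differentiation at $\theta=0$ gives $\mathsf T_h[x^k]=hL_k+O(h^2)$. Thus $\int x^2d\nu_h=O(h)$, and $\int x^qd\nu_h=O(h^2)$ for every large even $q$. By Hölder's inequality,

$$\int|x|^k\,d\nu_h=o(h)\qquad(k\ge3).$$

Hence $L_k=0$ for $k\ge3$, which proves (14).

*Step 2: the spectrum of $C$.* The estimate for $k=4$ yields

$$\mathsf T_h[e^{isx^2}]=I+h(H+isC)+o(h).$$

Take $n$ steps of duration $\tau/n$, and put $Q=\tau^{-1}\sum x_j^2$. As $n\to\infty$, $\mathsf T[e^{isQ}]$ tends to $e^{\tau H+isC}$. This tends to $e^{isC}$ as $\tau\to0$.

By (16), $e^{isC}$ is bounded for real $s$, so $C$ is diagonalizable with real eigenvalues. They are nonnegative, because $e^{-sC/2}=\lim_{h\to0}T(h,\sqrt{s/h})$ is bounded for $s>0$.

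Let $P_a$ be the eigenprojection of $C$ for the eigenvalue $a$. Choose a smooth, compactly supported $\varphi_a\ge0$ that equals $1$ at $a$ and $0$ at the other eigenvalues. Fourier inversion and (16) show that $\mathsf T[\varphi_a(Q)]\to P_a$ in the same iterated limit.

*Step 3: $B$ commutes with $C$.* Let $a\ne b$. Apply (15) to $\varphi_a(Q)\,e^{i\theta x}\,\varphi_b(Q')$, where $x$ is one step of duration $h$, and $Q$ and $Q'$ are computed just before and just after it. In the limit,

$$\big|\alpha T(w)P_aT(h,\theta)P_bT(w')\beta\big|\le\alpha e^{|w|H}P_ae^{hH}P_be^{|w'|H}\beta=O(h),$$

uniformly in $\theta$. Thus $P_aT(h,\theta)P_b=O(h)$. On the other hand, Duhamel's formula at $\theta=h^{-1/2}$ gives

$$P_aT(h,h^{-1/2})P_b=i\sqrt h\,\Big(\int_0^1e^{-(as+b(1-s))/2}\,ds\Big)P_aBP_b+O(h).$$

The integral is positive, so $P_aBP_b=0$.

*Step 4: $B$ on $\ker C$.* For real $s\ne0$, Steps 2 and 3 imply

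$$T(h,s/h)=\exp\Big(hH+isB-\frac{s^2}{2h}C\Big)\longrightarrow e^{isB}P_0\qquad(h\to0),$$

where $P_0=0$ if $C$ is invertible. By (16), $e^{isB}P_0$ is bounded in $s$. This proves the last assertion. $\square$

### E. Proof of Theorem 1

A matrix that is both nilpotent and diagonalizable is zero. Lemmas 3 and 4 therefore leave three cases for a complete level.

- If $p\notin\{1,2\}$, then $C=0$ and $B=0$. The level is trivial.
- If $p=1$, then $C=0$ and $B$ is diagonalizable with real eigenvalues.
- If $p=2$, then $B$ is nilpotent, commutes with $C$, and vanishes on $\ker C$.

*Identification of the limit.* Let $P_a$ denote the eigenprojections of $B$ when $p=1$, and of $C$ when $p=2$. Give $L_k$ the degree $1-\gamma k$. The $P_a$ are polynomials in a matrix of degree zero, so inserting them does not affect (12). All nonzero $L_k$ have nonnegative degree. By minimality, every product of degree above $m$ is the zero matrix.

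In both cases,

$$L(\theta)=\sum_aP_aL(\theta)P_a+\sum_{a\ne b}P_aHP_b.\tag{17}$$

Let $\theta(\cdot)$ be a step function, and let $U_a(s,t)$ solve

$$\partial_tU_a=U_a\,P_aL(\theta(t))P_a,\qquad U_a(s,s)=P_a.$$

Then

$$U_a(s,t)=\mathbb E\Big[\exp\Big(i\int_s^t\theta\,d\omega\Big)M_a(s,t)\Big],\tag{18}$$

with the following choices.

If $p=1$, the path $\omega$ has slope $a$, and $M_a(s,t)=P_a\exp((t-s)P_aHP_a)$.

If $p=2$, the path $\omega$ is a Brownian motion with variance rate $a$, and

$$dM_a=M_a\big(P_aHP_a\,dt+a^{-1}B\,d\omega\big),\qquad M_a(s,s)=P_a.$$

The stochastic term is omitted when $a=0$. Equation (18) follows from Itô's formula, whose cross term is $i\theta B\,dt$. The Picard series for $M_a$ terminates, so its entries are finite combinations of iterated integrals.

Now expand $\Phi$ in the second sum of (17) by iterating Duhamel's formula. At most $m$ such factors can occur. For words of duration $1$, this shows that $\Phi/z$ gives the finite-dimensional Fourier transforms of the complex measure (3), with

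$$\rho_{\mathbf a}=z^{-1}\alpha\,M_{a_0}(0,u_1)\,H\,M_{a_1}(u_1,u_2)\,H\cdots H\,M_{a_k}(u_k,1)\,\beta.\tag{19}$$

By (12), these weights are combinations of monomials of degree $m$.

The finite-dimensional distributions of this measure are probability laws, so it is a probability measure. The pair $(\mathbf a,\mathbf u)$ is almost everywhere a measurable function of the path: it is read from the slope if $p=1$, and from the quadratic variation if $p=2$. Each $\rho_{\mathbf a}$ is therefore nonnegative almost everywhere. The limit is a ballistic law if $p=1$, and a diffusive law if $p=2$.

*Passage through the scales.* The level $1$ is complete, which proves part (1).

In a ballistic law, every pattern with a shock gives a nonatomic contribution to the law of $\omega(1)$. Hence, if $S_N/N\to\mu$, the limit path is $\mu u$. Replace $X_k$ by $X_k-\mu$. This leaves $\mathcal E$ unchanged and makes the level $1$ trivial.

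List, in increasing order, the number $2$ and the finite orders above $1$. By Lemma 2, each level in this list is complete if the preceding level is trivial. It is then trivial itself unless it equals $2$. So the level $2$ is complete, which proves part (2).

In a diffusive law, every pattern containing a positive variance rate gives a nonatomic contribution to the law of $\omega(1)$. Under the hypothesis of part (3), the level $2$ is therefore trivial. The induction then reaches the end of the list, and Lemma 2 gives tightness. $\square$

## IV. Design and synthesis

Formula (19) can be read backwards to design matrices with a prescribed limit.

*Proof of Theorem 2.* Let $\mathbb Q$ be given by (3). Put $\gamma=1$ in the ballistic case and $\gamma=1/2$ in the diffusive case.

First, consider a single monomial. Read it from left to right as a string of $n$ symbols, each of which is $ds$, $d\omega$ or a shock. Introduce states $0,\dots,n$, with symbol $i$ placed between states $i-1$ and $i$. Attach to state $i$ the value $a(i)$ of the segment containing it. Define matrices as follows, all other entries being zero.

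1. Set $H_{i-1,i}=1$ if symbol $i$ is $ds$ or a shock.
2. In the ballistic case, set $B_{ii}=a(i)$.
3. In the diffusive case, set $C_{ii}=a(i)$, and set $B_{i-1,i}=a(i)$ if symbol $i$ is $d\omega$.

Let $\alpha$ select state $0$ and $\beta$ select state $n$. With $z=1$, formula (19) returns exactly this monomial for its own pattern, and zero for all other patterns.

Second, take the direct sum over all monomials in $\mathbb Q$, placing their coefficients in $\alpha$. The coefficients may be taken real. With $L$ given by (14), the products $\alpha T(w)\beta$ with $|w|=1$ are the Fourier transforms of the increments under $\mathbb Q$. Relation (11) holds because every monomial has degree $m$.

Third, define $R$ by

$$\int e^{i\theta x}R(dx)=e^{L(\theta)},$$

and put $\mathcal L(M)=\alpha M\beta$. Applying the expansion (17)–(19) to each entry shows that $R$ is a matrix of real signed measures with all exponential moments.

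By (11), $F_N$ equals $N^m$ times the law, under $\mathbb Q$, of

$$X_k=N^\gamma\Big(\omega\big(\tfrac kN\big)-\omega\big(\tfrac{k-1}N\big)\Big),\qquad k=1,\dots,N.$$

Thus (H1) holds and $Z_N=N^m$. The matrix $\mathcal E=e^H$ has only the eigenvalue $1$, so the sequence of all integers is regular. Finally, $N^{-\gamma}S_{\lfloor Nu\rfloor}$ has the law of $\omega(\lfloor Nu\rfloor/N)$, which converges to $\omega$. $\square$

## V. Illustrations

### A. Limit laws of the sum

**Corollary 1.** *Assume (H1) and (H2), and let $N\to\infty$ along a regular sequence.*

1. *If $(S_N-b_N)/c_N$ has a nondegenerate limit with $c_N\to\infty$, then $c_N/N$ or $c_N/\sqrt N$ has a finite positive limit.*
2. *If $S_N/N\to\mu$, the limit of $(S_N-\mu N)/\sqrt N$ is a mixture of laws $q(x)\,\mathcal N_{0,\sigma^2}(dx)$, where $\sigma\ge0$ and $q$ is a nonnegative even polynomial of degree at most $2m$.*

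*Conversely, every probability law $q(x)\,\mathcal N_{0,\sigma^2}(dx)$ with $q$ a nonnegative even polynomial arises in part (2) for some matrix product.*

*Proof.* Part (1) follows from Theorem 1 and the convergence of types theorem.

Under $\mathsf W_{\mathbf a,\mathbf u}$, the weight belongs to the even Wiener chaoses of order at most $2m$. Its conditional expectation given $\omega(1)$ is therefore a nonnegative even polynomial of degree at most $2m$. This proves part (2).

Conversely, $q(\omega(1))$ is a combination of Hermite polynomials of even degree, and these are iterated Itô integrals. It is thus an admissible weight, and Theorem 2 applies. $\square$

When $m=0$, for instance when $\mathcal E$ is diagonalizable, there are no shocks and the weights are constant. The diffusive limits are then finite mixtures of Brownian motions. All further behavior comes from the non-diagonalizable case singled out in [2].

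### B. The range of attainable fluctuations

**Corollary 2.** *Among laws of continuous paths on $[0,1]$ starting at $0$, the weak closure of the limits in Theorem 1(2), over all matrix sizes, is exactly the set of laws invariant under $\omega\mapsto-\omega$.*

*Proof.* Diffusive laws are symmetric, and symmetry is preserved by weak limits.

Wiener measure $\mathsf W$ has full support, so the laws $g\,\mathsf W$ are weakly dense. By symmetrization, it suffices to approximate those with $g$ even. Polynomials in the variables $\int_0^1s^j\,d\omega(s)$ are dense in $L^2(\mathsf W)$. Choose even polynomials $q_n$ of norm one converging to $\sqrt g$. Then $q_n^2\to g$ in $L^1$.

By Itô's product formula, $q_n^2$ is a combination of monomials of integer degrees. Hence $q_n^2\,\mathsf W$ is a diffusive law, and Theorem 2 applies. $\square$

The law of fractional Brownian motion on $[0,1]$ can therefore be approached by such limits, although its anomalous normalization never occurs. By contrast, the fluctuations of the open totally asymmetric exclusion process in its maximal current phase are the sum of a Brownian motion and a Brownian excursion [16]. That law is not symmetric, so it lies outside the closure.

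### C. Quantum states and local observables

Let $\psi_N(x)=\operatorname{tr}(\mathcal B\,V_{x_1}\cdots V_{x_N})$ be a matrix product state on a finite alphabet of real numbers, nonzero for infinitely many $N$. Then $|\psi_N|^2$ has the form (1), with matrices $V_x\otimes\overline{V_x}$, and (H1) and (H2) hold automatically. Theorem 1 applies with no injectivity assumption and for any fixed boundary matrix $\mathcal B$.

For instance, the $W$ state measured in the transverse basis gives the weight $2^{-N}S_N^2$ on $\{-1,1\}^N$. It is represented by

$$R(\{x\})=\frac12\begin{pmatrix}1&2x&1\\0&1&x\\0&0&1\end{pmatrix},\qquad\mathcal L(M)=M_{13}.$$

Here $Z_N=N$, and $\mathbb E X_kX_l=2/N$ for all $k\ne l$. The limit is $\omega(1)^2\,\mathsf W(d\omega)$. The limit density of the sum vanishes at the origin, so it is not a mixture of centered Gaussians and falls outside the list in [4].

On a finite alphabet, Theorem 1 also applies to sums of any local observable $f(X_{k-j},\dots,X_k)$. It suffices to add the last $j$ symbols to the matrix index, starting from a fixed initial window. This changes neither $Z_N$ nor the traces of the powers of $\mathcal E$. The regular sequences and the bound $m\le d-1$ on the number of shocks are thus the same for all local observables.

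### D. Irregular sizes

Sums and products of matrix products are again matrix products. Hence

$$F_N(x)=2^{-N}\big(x_1+\dots+x_N+N\sin\vartheta N\big)^2,\qquad x\in\{-1,1\}^N,$$

satisfies (H1) and (H2). It has $Z_N=N^2\sin^2\vartheta N+N$.

Take $\vartheta=\pi(\sqrt5-1)$, so that $m=2$. Any $n$ consecutive multiples of $\vartheta$ are $O(1/n)$-dense modulo $2\pi$. One can therefore choose $N\in[M,M+M^{3/4}]$, with $M\to\infty$, such that $\sqrt N\sin\vartheta N\to1$.

Along these sizes, $Z_N=o(N^2)$, and $S_N/\sqrt N$ has the asymmetric limit density

$$\frac{(1+x)^2e^{-x^2/2}}{2\sqrt{2\pi}}.$$

The condition $z>0$ in the definition of a regular sequence cannot be removed.

## VI. Conclusion and perspectives

For fixed finite matrices with an exponential moment, and along regular sequences of sizes, the finite-dimensional scaling limits of the partial sums are exactly the ballistic and diffusive laws (3). Positivity of the product alone forces the macroscopic profile to consist of finitely many shocks. Signed entries become visible in the fluctuations, where they allow every nonnegative even polynomial weight.

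Several questions are not treated here. They include tightness of the diffusive rescaling in the uniform topology, the fluctuations around a random ballistic profile, and heavy-tailed entries. The limit laws of the maximum, also raised in [2], remain to be classified for entries of arbitrary sign.
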